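# Localization Without Completion: The Sharp Site-Survey Threshold for Low-Tubal-Rank RF Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main cost of fingerprint-based indoor localization is the site survey. Liu, Aeron, Aggarwal, Wang and Wu proposed to model the fingerprints of $N_3$ access points on an $N\times N$ grid as a tensor of tubal-rank $r$, and to complete it from sampled tubes. Completion needs about $2Nr$ reference points. We determine how many are needed for localization itself. Consider the Gaussian low-tubal-rank model with query noise variance $\nu$, $r\le\sqrt N$ and $\log N\ll N_3\ll r^2\log N$. Over all adaptive surveys of $M$ points and all decoders, the best probability of finding the user's exact grid point is
$$\min\{1,(M/M^\star)^2\}+o(1),\qquad M^\star=Nr\sqrt{12(1+\nu)\log N/N_3}.$$
This budget is a vanishing fraction of the degrees of freedom, and with it every estimate of the tensor has normalized squared error tending to one. The optimum is attained by a non-adaptive survey that divides its budget equally among rows, columns and diagonals. A budget of the same order suffices for bounded, centered latent-variable models with arbitrary singular values.

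**Index Terms:** Indoor localization, RF fingerprint, tubal-sampling, adaptive sampling, sharp threshold.

## I. Introduction

Navigation in airports, asset tracking in hospitals and many other indoor services depend on knowing where a device is. Radio frequency (RF) fingerprinting [2] obtains this information from access points that are already installed. A surveyor first records the vector of received signal strengths, called the fingerprint, at chosen reference points. A user later reports a fingerprint, and a server returns a location. The survey is manual, so the central question is how many reference points must be visited. Earlier work bearing on this question falls into three groups.

The *completion-based approach* surveys a few points, reconstructs the other fingerprints, and matches queries against the result. Liu et al. [1] developed it in the tensor algebra of [3]. They observed that one visit reveals a whole tube, and proposed a two-pass adaptive survey modeled on [4]. They state a budget of order $Nr\log^2N$ and argue that it is near-optimal by counting degrees of freedom. Other work gives sharper bounds for adaptive and uniform matrix sampling [5], [8], and treats other sampling patterns for tensors [6], [7]. No exact completion method can use fewer than $r(2N-r)$ tubes.

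The *statistical approach* treats fingerprint matching as hypothesis testing among surveyed locations [9], or bounds the error of radio map interpolation [10]. It does not give the survey cost under a low-rank model.

The *identification approach* comes from biometrics [11] and database alignment [12]. It shows that many weakly correlated features can identify a record, provided that every candidate has been enrolled. In a sparse survey, almost no candidate location has been enrolled.

We show that low tubal-rank provides a weakly correlated record for points that were never visited, and we find the survey that makes this correlation largest. Our decoder uses products around four-cycles. Brennan, Bresler and Huang [13] use such products to distinguish a Wishart matrix with a fixed mask from independent noise, and path-based estimators appear in [14]. To our knowledge, neither the localization threshold, nor the optimal design, nor a converse for adaptive surveys was known.

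### A. Summary of Contributions

- We find the limiting trade-off between survey budget and localization probability, including its constant (Theorem 1). The converse covers every adaptive survey and every decoder. The matching algorithm runs in polynomial time.
- We show that the familiar designs are suboptimal (Corollary 1). Uniform sampling fails at every constant multiple of $M^\star$. Cross sampling and the two-pass design of [1] lose at least a factor $2/\sqrt3$.
- For noiseless queries, we find the order of the survey cost for every number of access points (Corollary 2).
- We extend the square-root gain to non-Gaussian fingerprints with unknown distribution (Theorem 2).

Section II gives the model and Section III the completion baseline. Section IV describes the proposed survey, and Section V proves its optimality. Section VI contains comparisons and extensions, and Section VII concludes. The longer proofs are in the Appendix.

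## II. System Model and Problem Statement

A *tube* of a third-order tensor $\mathcal T$ is a vector $\mathcal T(i,j,:)$. Applying the unitary Fourier transform to every tube gives $N_3$ matrices, which we call *slices*. We write $\langle u,v\rangle=v^*u$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. A standard complex Gaussian $g$ is circularly symmetric with $\mathbb E|g|^2=1$. Logarithms are natural.

**Definition 1** ([3]). The *t-product* $\mathcal A*\mathcal B$ is the matrix product in which the entries are tubes and tubes are multiplied by circular convolution. The transpose $\mathcal A^\top$ replaces each slice by its conjugate transpose. The *tubal-rank* is the largest rank of a slice.

### A. System Model

There are $N\times N$ reference points and $N_3$ access points. The centered and normalized fingerprint tensor is
$$\mathcal T=(rN_3)^{-1/2}\,\mathcal U*\mathcal V^\top,$$
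where $\mathcal U,\mathcal V\in\mathbb R^{N\times r\times N_3}$ have independent standard Gaussian entries. Thus $\mathcal T$ has tubal-rank $r$ and entries of variance one.

Up to conjugate copies, there are $K=\lfloor (N_3-1)/2\rfloor$ complex slices and one or two real slices, all independent. The complex slices are
$$T_k(i,j)=\langle u_i^k,v_j^k\rangle/\sqrt r,\qquad k\in[K],\tag{1}$$
where the *factor vectors* $u_i^k,v_j^k\in\mathbb C^r$ are independent and standard Gaussian. The real slices have the same form over $\mathbb R$. We omit $k$ when the slice is fixed.

### B. Problem Statement

A *survey* of budget $M$ visits distinct points $(i_t,j_t)$, $t\in[M]$, and reads their tubes. Each choice may depend on all earlier readings. Let $H_t$ be the transcript after $t$ steps, including any internal randomness, and let $H=H_M$.

After the survey, a user at an independent uniform point $(I,J)$ reports $\mathcal T(I,J,:)$ plus independent $N(0,\nu)$ noise in each coordinate. The Fourier coefficients of this query are denoted by $y_k$. The variance $\nu\ge0$ is fixed, and $\sigma^2=1+\nu$. As in the localization experiments of [1], only the query is noisy, since a surveyor can average readings.

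A *decoder* sees $H$ and the query, and succeeds if it outputs $(I,J)$. Let $p^\star(M)$ be the supremum of the success probability over all surveys and decoders.

Unless stated otherwise, limits are taken as
$$N\to\infty,\qquad r\le\sqrt N,\qquad \frac{N_3}{\log N}\to\infty,\qquad \frac{N_3}{r^2\log N}\to0.\tag{2}$$
Put
$$\eta=\sqrt{12\sigma^2\log N/N_3},\qquad s=r\eta,\qquad M^\star=Ns.$$
Under (2), we have $\eta\to0$, $s\to\infty$ and $K\eta^2\sim6\sigma^2\log N$.

## III. Completion-Based Approach

The baseline is to read $r$ full rows and $r$ full columns. The skeleton formula [15] then recovers every slice almost surely. Since the tubes are almost surely distinct, $2Nr$ points suffice when $\nu=0$. A bound on the tubal-rank alone cannot improve this order.

**Proposition 1.** *Let $r$ divide $N$. For every $N_3$ there is a distribution on tensors of tubal-rank at most $r$ under which every survey and decoder succeed with probability at most $M/(Nr)+N^{-2}$.*

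*Proof.* Divide the columns into $r$ equal groups, and let $c(j)$ be the group of column $j$. Set $T_k(i,j)=\zeta^k_{i,c(j)}\xi^k_j$, with independent uniform phases (signs in the real slices). A survey touches at most $M$ of the $Nr$ pairs (row, group). Given $H$, all points in untouched pairs have the same query law. Together they contribute at most $N^{-2}$ to the success probability. ∎

In this example all slices share one column partition. We next show that the Gaussian model behaves very differently.

## IV. Proposed Sampling Approach

The design rests on three observations. First, for $i'\ne i$ and $j'\ne j$, integrating out $u_i$ and $u_{i'}$ gives
$$\mathbb E\Big[\overline{T(i,j)}\;T(i,j')\,\overline{T(i',j')}\,T(i',j)\Big]=\frac{\mathbb E|\langle v_j,v_{j'}\rangle|^2}{r^2}=\frac1r.\tag{3}$$
So three surveyed corners of a rectangle weakly predict the fourth.

Second, the evidence adds up over rectangles and over slices. Each rectangle supplies about $K/(\sigma r)^2$ nats, and a location takes $2\log N$ nats to specify.

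Third, suppose we survey $q_1$ columns, $q_2$ rows and $q_3$ diagonals. A typical point then completes $q_1q_2+q_1q_3+q_2q_3$ rectangles. For a fixed sum $q_1+q_2+q_3$, this count is largest when the three are equal.

**Algorithm 1** (Three-way survey and four-cycle matching).

*Input:* budget $M$, block size $n<N$, clipping level $B$.

1. **Survey.** Set $q=\lfloor M/(3n)\rfloor-1$ and $A=\{n+1,\dots,n+q\}$. Read $[n]\times A$, $A\times[n]$ and $A\times A$. Also read the points of $[n]^2$ with $(j-i)\bmod n\in\{0,\dots,q-1\}$. The unread points of $[n]^2$ are the *candidates*.
2. **Database.** For each candidate $(i,j)$ and each $k\in[K]$, compute
$$f_k(i,j)=\frac1{\sqrt3\,q}\sum_{(i',j')}T_k(i,j')\,\overline{T_k(i',j')}\,T_k(i',j).$$
The sum runs over the $3q^2$ pairs such that $(i,j')$ and $(i',j)$ were read and at least one of $i',j'$ lies in $A$. Store the projection $\tilde f_k(i,j)$ of $f_k(i,j)$ onto the disc of radius $B$.
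3. **Query.** Return a candidate that maximizes the score $\sum_{k}\operatorname{Re}\big(\bar y_k\tilde f_k(i,j)\big)$.

If $n=\lfloor\theta N\rfloor$ with $0<\theta<1$ and $M\asymp M^\star$, then $q^2=o(N)$. Hence the $3qn+q^2$ points fit within the grid and the budget for large $N$.

## V. Performance Bounds

Throughout this section $M=\lfloor xM^\star\rfloor$ with $x>0$ fixed. We first analyze Algorithm 1. We then bound what any survey can predict, and convert that bound into a bound on information.

**STEP 1.** Algorithm 1 locates almost every user in its block. The proof is in Appendix B.

**Lemma 1.** *Let $0<\theta<\min\{1,x\}$ and $n=\lfloor\theta N\rfloor$. For a sufficiently large constant $B$, Algorithm 1 succeeds with probability at least $\theta^2-o(1)$.*

**STEP 2.** Now consider an arbitrary survey. Fix a constant $\Lambda\ge2x$ and set $D=\lceil\Lambda s\rceil$. Call a point *open* if it was not surveyed and its row and column each contain at most $D$ surveyed points. The fraction of points that are not open is at most
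$$M/N^2+2M/(DN)\le 2x/\Lambda+o(1).\tag{4}$$
For a quantity $F$ that depends on a slice and a point, write
$$\bar{\mathbb E}F=\frac1{KN^2}\,\mathbb E\sum_{k=1}^K\ \sum_{(i,j)\text{ open}}F.$$

Let $\alpha_t$ indicate that row $i_t$ has fewer than $D$ samples before step $t$. Let $\beta_t$ indicate the same for column $j_t$. Let $M_1,M_2,M_3$ count the steps with $(\alpha_t,\beta_t)=(1,0),(0,1),(1,1)$, respectively. These play the roles of the column, row and diagonal budgets. Set
$$\Phi=M_1M_2+M_1M_3+M_2M_3\le M^2/3.\tag{5}$$

The next lemma says that the rectangle count limits every predictor, even after adaptive sampling. It is the main step, and is proved in Appendix C.

**Lemma 2.** *Let $\mu_H=\mathbb E[T_k(i,j)\mid H]$. Uniformly over surveys,*
$$\bar{\mathbb E}|\mu_H|^2\le\frac{\mathbb E\Phi}{N^2r^2}+o(\eta^2).$$

**STEP 3.** A decoder could also use the variance or the shape of the posterior. The next lemma, proved in Appendix D, shows that these add a negligible amount. Let $\mathsf L^k_{ij}$ be the law of $y_k$ given $H$ and $(I,J)=(i,j)$. Let $\mathsf G^k$ be the centered Gaussian law of variance $\sigma^2$, real or complex according to the slice.

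**Lemma 3.** *Uniformly over surveys,*
$$\bar{\mathbb E}\,\mathrm{KL}(\mathsf L^k_{ij}\|\mathsf G^k)\le\sigma^{-2}\,\bar{\mathbb E}|\mu_H|^2+o(\eta^2).$$
*For a real slice, $\mathbb E[\mathbf 1_{\{(i,j)\text{ open}\}}\mathrm{KL}(\mathsf L^k_{ij}\|\mathsf G^k)]=O(1)$.*

The three steps give the main result.

**Theorem 1.** *Assume (2). For every fixed $x>0$,*
$$p^\star(\lfloor xM^\star\rfloor)\longrightarrow\min\{1,x^2\}.$$
*Algorithm 1 comes arbitrarily close to this limit. Moreover, every estimator $\hat{\mathcal T}$ based on a survey of this budget satisfies*
$$\mathbb E\|\hat{\mathcal T}-\mathcal T\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal T\|_F^2.$$

*Proof.* Lemma 1 gives the lower bound on $p^\star$. For the upper bound, condition on $H$ and let $E_{ij}$ be the disjoint decision regions of the decoder. The slices remain independent given $H$ (Lemma 4(c) below), so the query law is $\mathsf L_{ij}=\bigotimes_k\mathsf L_{ij}^k$. Put $\mathsf G=\bigotimes_k\mathsf G^k$. The Donsker–Varadhan inequality with test function $\mathbf 1_{E_{ij}}\log N^2$ gives
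$$2\log N\cdot\mathsf L_{ij}(E_{ij})\le\mathrm{KL}(\mathsf L_{ij}\|\mathsf G)+N^2\,\mathsf G(E_{ij}).$$
Sum over the open points, divide by $2N^2\log N$, and take expectations. Lemmas 2 and 3, the bound (4) and $K\eta^2\sim6\sigma^2\log N$ yield
$$\mathbb P(\text{success})\le\frac{3\,\mathbb E\Phi}{(M^\star)^2}+\frac{2x}\Lambda+o(1).\tag{6}$$
Apply (5), and let first $N$ and then $\Lambda$ tend to infinity.

For the last claim, it suffices to show that $\mathbb E[\mathcal T\mid H]$ carries a vanishing fraction of the expected energy. The real slices contribute $o(1)$, and so do the open points by Lemma 2. Since $\mathbb E|T_k(i,j)|^4\le4$, Cauchy–Schwarz and (4) bound the contribution of the remaining points by $2\sqrt{2x/\Lambda}+o(1)$. Again let $\Lambda\to\infty$. ∎

## VI. Performance Comparison and Extensions

### A. Other Sampling Schemes

The two-pass design of [1] has an allocation ratio $\kappa\in(0,1)$. It reads $\lfloor\kappa M/N\rfloor$ uniformly random points in each column, and then $\lfloor(1-\kappa)M/N\rfloor$ adaptively chosen full columns.

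**Corollary 1.** *Assume (2) and let $M=\lfloor xM^\star\rfloor$. For every decoder, the success probability is at most*

- *$o(1)$ under uniform tubal-sampling;*
- *$3x^2/4+o(1)$ if the survey consists of full rows and full columns;*
- *$3\kappa(1-\kappa)x^2+o(1)$ for the two-pass design, whatever rule selects the columns.*

*Proof.* We apply (6) and let $\Lambda\to\infty$. Under uniform sampling, each row or column count has mean and variance at most $xs\le D/2$. Hence $\mathbb E(M_1+M_2)=o(M)$.

In the second case there are $O(s)$ full lines, and each contributes at most $D$ to $M_3$. Hence $M_3=o(M)$ and $\Phi\le M^2/4+o(M^2)$.

In the third case, the same variance bound gives $\mathbb EM_2=o(M)$. Also $M_1\le(1-\kappa)M$ and $M_3\le\kappa M+O(sD)$. ∎

### B. Any Number of Access Points

**Corollary 2.** *Let $\nu=0$. For all large $N$, all $r\le\sqrt N$ and all $N_3\ge1$, the least budget with $p^\star\ge0.9$ is within absolute constant factors of*
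$$N\Big(1+r\min\big\{1,\sqrt{\log N/N_3}\big\}\Big).$$

*Proof.* The budget is at most $2Nr$ by Section III. It exceeds $N/2$, because unvisited rows are exchangeable given $H$, which gives $p^\star(M)\le(M+1)/N$.

There is a constant $C_0\ge1$ such that the budget lies in $[M^\star/2,2M^\star]$ whenever
$$C_0\log N\le N_3\le r^2\log N/C_0.$$
Otherwise a sequence satisfying (2) would contradict Theorem 1.

If $r\le2C_0$, the first two bounds prove the claim. If $r>2C_0$, the displayed window contains both parities near each endpoint. Increasing $N_3$ by two adds a complex slice that can be ignored, so it cannot increase the budget. Comparison with the endpoints gives a lower bound $cNr$ below the window and an upper bound $CN$ above it. ∎

### C. Non-Gaussian Fingerprints

The square-root gain needs neither Gaussian factors nor a bound on the condition number. Replace (1) by
$$T_k(i,j)=F_k(X_i^k,Z_j^k),\qquad k\in[K].$$
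All the latent variables are independent. For each $k$, the $X_i^k$ are identically distributed, and so are the $Z_j^k$.

**Theorem 2.** *Fix $\omega\in(0,1]$ and $\nu\ge0$. Suppose that each kernel $F_k$ has rank at most $r$, has mean zero in each argument separately, and satisfies $|F_k|\le1$ and $\mathbb E|F_k|^2\ge\omega$. There is a constant $C=C(\omega,\nu)$ with the following property. If $K\ge C\log N$ and $r=o(\sqrt N)$, then a non-adaptive survey of at most*
$$CN\big(1+r\sqrt{\log N/K}\big)$$
*points permits localization with probability $1-o(1)$. The decoder needs to know neither the kernels nor the latent distributions.*

The proof is in Appendix E.

## VII. Conclusions

When there are many access points, the degrees of freedom of the fingerprint tensor do not govern the cost of localization. In the Gaussian model the threshold is smaller than $2Nr$ by the factor $\sqrt{3(1+\nu)\log N/N_3}$, and adaptivity cannot improve it.

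The results are asymptotic and have not been tested on measured data. The gain requires $N_3$ to be large compared with $\log N$. Our models also have no spatial smoothness and no strong concentration of energy. Such concentration is what motivates adaptivity in [1]. The sharp constants for noisy surveys and for $N_3\asymp\log N$ remain open.

## References

[1] X.-Y. Liu, S. Aeron, V. Aggarwal, X. Wang and M.-Y. Wu, "Adaptive sampling of RF fingerprints for fine-grained indoor localization," arXiv:1508.02324.

[2] P. Bahl and V. N. Padmanabhan, "RADAR: An in-building RF-based user location and tracking system," *IEEE INFOCOM*, 2000.

[3] M. E. Kilmer, K. Braman, N. Hao and R. C. Hoover, "Third-order tensors as operators on matrices," *SIAM J. Matrix Anal. Appl.*, 2013.

[4] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," arXiv:1304.4672.

[5] M.-F. Balcan and H. Zhang, "Noise-tolerant life-long matrix completion via adaptive sampling," arXiv:1612.00100.

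[6] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," arXiv:1502.04689.

[7] B. Su, J. You, H. Cai and L. Huang, "Guaranteed sampling flexibility for low-tubal-rank tensor completion," arXiv:2406.11092.

[8] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[9] A. Behboodi, F. Lemic and A. Wolisz, "A mathematical model for fingerprinting-based localization algorithms," arXiv:1610.07636.

[10] D. Romero, T. N. Ha, R. Shrestha and M. Franceschetti, "Theoretical analysis of the radio map estimation problem," arXiv:2310.15106.

[11] F. Willems, T. Kalker, J. Goseling and J.-P. Linnartz, "On the capacity of a biometrical identification system," *IEEE ISIT*, 2003.

[12] O. E. Dai, D. Cullina and N. Kiyavash, "Database alignment with Gaussian features," arXiv:1903.01422.

[13] M. Brennan, G. Bresler and B. Huang, "De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions," arXiv:2103.14011.

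[14] C. Borgs, J. Chayes, C. E. Lee and D. Shah, "Thy friend is my friend: Iterative collaborative filtering for sparse matrix estimation," *NIPS*, 2017.

[15] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra Appl.*, 1997.

[16] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, 1973.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[18] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, 2002.

## Appendix

Constants may depend on the fixed parameters $x,\theta,\Lambda,\nu,\omega$ and on the order of a moment. They never depend on the survey. We take $N$ large, so that $2D<r/2$ in Appendices A–D.

### A. Auxiliary Lemmas

Fix a slice. Let $P_i(t)$ project onto the span of those $v_j$ for which $(i,j)$ has been read by time $t$. Define $Q_j(t)$ in the same way from the $u_i$. Put $\hat u_i=P_iu_i$ and $\hat v_j=Q_jv_j$. The time is $M$ unless another is specified. Let $\mathcal G_{ij}$ be generated by the transcript and all factor vectors other than those of row $i$ and column $j$.

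**Lemma 4.** *The following hold at every stopping time of $(H_t)$.*

*(a) Given $\mathcal V$ and the transcript, the $u_i$ are independent Gaussians with means $\hat u_i$ and covariances $P_i^\perp$. The symmetric statement holds for the $v_j$ given $\mathcal U$.*

*(b) If $(i,j)$ has not been read, then given $\mathcal G_{ij}$, the vectors $u_i,v_j$ are independent Gaussians with means $\hat u_i,\hat v_j$ and covariances $P_i^\perp,Q_j^\perp$.*

*(c) Given the transcript, the slices are independent.*

*Proof.* Use induction on $t$. The next point is determined by the past. In (a) and (b), the next reading in each slice is either already known or, up to conjugation, a known linear functional of one Gaussian vector. Gaussian conditioning gives the stated laws. In (c), each reading involves only its own slice, so the product form is preserved. For a stopping time, decompose according to its value. ∎

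When $\alpha_t=1$, define
$$w_t=\frac{P_{i_t}(t-1)^\perp v_{j_t}}{\|P_{i_t}(t-1)^\perp v_{j_t}\|},\qquad g_t=\langle u_{i_t},w_t\rangle.$$
Step $t$ adds $g_tw_t$ to $\hat u_{i_t}$. In the filtration $\sigma(\mathcal V,H_t)$, the vector $w_t$ is predictable and $g_t$ is conditionally standard Gaussian. When $\beta_t=1$, define $z_t,h_t$ symmetrically, so that step $t$ adds $h_tz_t$ to $\hat v_{j_t}$.

Set $\delta=\eta^{1/4}$. Take an ordered list of at most $2D$ distinct factor vectors of a slice, and let $X$ be the matrix with these columns. Write its Gram–Schmidt factorization as $X/\sqrt r=WR$. Call the list *regular* if $\|R-I\|\le\delta$. Every prefix of a regular list is regular.

**Lemma 5.** *For each list of indices, consider the fraction of the $K$ complex slices in which it is not regular. The maximum of this fraction over all lists has expectation $O(\eta^{5/2})$.*

*Proof.* Fix a list. The entries of $\sqrt rR$ above the diagonal are independent standard Gaussians, and this triangular part has expected norm $O(\sqrt D)$. The $l$-th diagonal entry is the norm of a standard Gaussian vector in $\mathbb C^{r-l+1}$, so its mean is $\sqrt r+O(\sqrt D)$. Since $D=o(\delta^2r)$, Gaussian concentration bounds the probability of irregularity by $e^{-L}$, where $L=c\delta^2r=cs/\sqrt\eta$.

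The number $Y$ of irregular slices therefore satisfies $\mathbb Ee^{LY/2}\le\exp(Ke^{-L/2})$. There are at most $(2N+1)^{2D}$ lists. By Jensen's inequality,
$$\frac{\mathbb E\max Y}K\le\frac{4D\log(2N+1)}{LK}+\frac2Le^{-L/2}=O(\eta^{5/2}).\qquad∎$$

For an unread point $(i,j)$, define
$$m=\frac{\langle\hat u_i,v_j\rangle}{\sqrt r},\qquad\Delta=\frac{\|P_i^\perp v_j\|^2}r-1,\qquad\mu=\frac{\langle\hat u_i,\hat v_j\rangle}{\sqrt r}.$$
By Lemma 4,
$$T(i,j)=m+\sqrt{1+\Delta}\;g,\qquad\mu=\mathbb E[m\mid\mathcal G_{ij}]=\mathbb E[T(i,j)\mid\mathcal G_{ij}],\tag{7}$$
where $g$ is standard Gaussian and independent of $(\mathcal V,H)$.

**Lemma 6.** *Let $\mathcal O$ be the event that $(i,j)$ is open. In every slice, real or complex, and for every fixed integer $p\ge1$,*
$$\mathbb E\mathbf 1_{\mathcal O}(\|\hat u_i\|+\|\hat v_j\|)^{2p}=O(s^p),\qquad\mathbb E\mathbf 1_{\mathcal O}(|m|+|\mu|)^{2p}=O(\eta^p),$$
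$$\mathbb E\mathbf 1_{\mathcal O}\Delta^{2p}=o(\eta^p),\qquad\mathbb E\mathbf 1_{\mathcal O}(1+\Delta)^{-p}=O(1).$$

*Proof.* Let $\tau\le M$ be the last time at which $(i,j)$ is open. This is a stopping time, because each point is chosen one step ahead. On $\mathcal O$ we have $\tau=M$, so we may work at time $\tau$.

The variable $\|\hat u_i\|^2$ is a sum of at most $D$ terms $|g_t|^2$, and similarly for $\hat v_j$. This gives the first bound. By Lemma 4(b), $v_j=\hat v_j+Q_j^\perp g'$ with $g'$ a fresh standard Gaussian vector. Hence $\mathbb E\|P_iv_j\|^{2p}=O(s^p)$.

The process $\langle\hat u_i(t),v_j\rangle$, $t\le\tau$, is a martingale in the filtration $\sigma(\mathcal V,H_t)$. Its increments are conditionally Gaussian, and its predictable quadratic variation is $\|P_iv_j\|^2$. The Burkholder–Rosenthal inequality [16] therefore bounds its $2p$-th moment by $C\,\mathbb E\|P_iv_j\|^{2p}$. This proves the bound for $m$, and (7) transfers it to $\mu$.

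The third bound follows from $\Delta=(\|v_j\|^2/r-1)-\|P_iv_j\|^2/r$ and $1/r=o(\eta)$.

Finally, $r(1+\Delta)$ is at least the squared norm of the projection of $v_j$ onto $\ker P_i\cap\ker Q_j$. Given $\mathcal G_{ij}$, this projection is standard Gaussian in dimension at least $r/2$. This gives the fourth bound. ∎

### B. Proof of Lemma 1

A fraction $\theta^2-o(1)$ of the points are candidates. Fix a candidate $(i,j)$ as the user's location. Put $\rho=\sqrt3\,q/r$. Since $q\sim xs/(3\theta)$,
$$\rho\to0,\qquad K\rho^2/\sigma^2\sim2(x/\theta)^2\log N.\tag{8}$$

*Moments of the database.* Consider two summands of $f(i,j)$ before normalization. Integrating out the factor vectors shows that their inner product in $L^2$ equals

- $(1+1/r)^2$ if they share both $i'$ and $j'$;
- $(1+1/r)/r$ if they share exactly one of them;
- $r^{-2}$ otherwise.

Each summand shares an index with at most $4q$ others, so $\mathbb E|f|^2=1+o(1)$. Since $f$ is a Gaussian polynomial of degree six, hypercontractivity [17] gives $\mathbb E|f|^4=O(1)$. Hence $\|f-\tilde f\|_{L^2}\le C/B$.

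The design is fixed, so $P_i,Q_j,u_i,v_j$ are independent, and $\mathbb EP_i=\mathbb EQ_j=(2q/r)I$. It follows that
$$\mathbb E|\mu|^2=(2q/r)^2,\qquad\mathbb E|m|^2=2q/r,\qquad\mathbb E\Delta^2\to0.\tag{9}$$

*The true candidate.* By (3), $\mathbb E[\bar yf(i,j)]=\rho$. Since $f-\tilde f$ is a function of $H$, equations (7) and (9) give
$$|\mathbb E\,\bar y(f-\tilde f)|=|\mathbb E\,\bar\mu(f-\tilde f)|\le C\rho/B.$$
Fix $\epsilon\in(0,1/2)$ with $(1-2\epsilon)x>\theta$, and choose $B$ so that $C/B\le\epsilon$. The true score has mean at least $(1-\epsilon)K\rho$ and variance at most $KB^2\sigma^2$. By (8) and Chebyshev's inequality, it exceeds $(1-2\epsilon)K\rho$ with probability $1-o(1)$.

*A false candidate $(a,b)$.* Suppose $a\ne i$; the case $b\ne j$ is symmetric. Multiply $u_i$ and the query noise by the same phase. This preserves their joint law and rotates $y$. It leaves $f(a,b)$ unchanged, because a summand that contains $u_i$ contains it once conjugated and once unconjugated. Thus $Y=\bar y\tilde f(a,b)$ is circularly symmetric.

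By (7) and (9), $T(i,j)$ is within $o(1)$ in $L^2$ of a standard Gaussian independent of $H$. Since $|\tilde f|\le B$, we get $\mathbb E|Y|^2\le\sigma^2+o(1)$. So $\operatorname{Re}Y$ has mean zero and variance at most $\sigma^2/2+o(1)$. It is uniformly subexponential, since $|Y|\le B|y|$. Hence, as $\lambda\to0$,
$$\log\mathbb Ee^{\lambda\operatorname{Re}Y}\le(\sigma^2/4+o(1))\lambda^2.$$
Apply the Chernoff bound with $\lambda=2(1-2\epsilon)\rho/\sigma^2$. The false score exceeds $(1-2\epsilon)K\rho$ with probability at most
$$\exp\big(-(1-o(1))(1-2\epsilon)^2K\rho^2/\sigma^2\big)=o(N^{-2}).$$
A union bound over the false candidates completes the proof. ∎

### C. Proof of Lemma 2

We also prove the following bound, which is needed in Appendix D:
$$\bar{\mathbb E}|\mu|^2=O(\eta^2).\tag{10}$$
On open points, $\mu_H=\mathbb E[\mu\mid H]$. Using Jensen's inequality at once would give $\Phi+M_3^2$ in place of $\Phi$. We therefore isolate the part of $\mu$ responsible for $M_3^2$ and show that the transcript cannot predict it.

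*1) Decomposition.* Fix a slice. Let $\alpha_t'=1$ if $\alpha_t=1$ and the list of the $v_j$ read in row $i_t$, up to and including step $t$, is regular. Otherwise let $\alpha'_t=0$. This indicator is predictable for $\sigma(\mathcal V,H_t)$. Define $\beta'_t$ symmetrically. Set
$$a_i=\sum_{t:\,i_t=i}\alpha_t'g_tw_t,\qquad a_i^\circ=\sum_{t:\,i_t=i}\alpha_t'\beta_t\,g_t\frac{v_{j_t}}{\sqrt r},$$
$$b_j=\sum_{t:\,j_t=j}\beta_t'h_tz_t,\qquad b_j^\circ=\sum_{t:\,j_t=j}\beta_t'\alpha_t\,h_t\frac{u_{i_t}}{\sqrt r}.$$
We have $\mathbb E\|a_i\|^{2p}=O(s^p)$. By regularity, $\|a_i^\circ\|\le2\|a_i\|$, and the same holds for partial sums.

Let $\chi_i$ indicate that the list of all steps in row $i$ with $\alpha_t=1$ is regular. Define $\chi'_j$ likewise for column $j$, and put $\chi=\chi_i\chi'_j$. On open points,
$$\mu=(1-\chi)\mu+\chi\,\frac{\langle a_i,b_j\rangle-\langle a_i^\circ,b_j^\circ\rangle}{\sqrt r}+\chi\,\frac{\langle a_i^\circ,b_j^\circ\rangle}{\sqrt r}.\tag{11}$$
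Lemmas 5 and 6 and Hölder's inequality give
$$\bar{\mathbb E}(1-\chi)|\mu|^2=O(\eta\cdot\eta^{5/3})=o(\eta^2).\tag{12}$$

*2) The middle term of (11).* Stack $\tilde a_i=(a_i,a_i^\circ)$ and $\tilde b_j=(b_j,-b_j^\circ)$ in $\mathbb C^{2r}$. Put $S=\sum_i\tilde a_i\tilde a_i^*$ and $S'=\sum_j\tilde b_j\tilde b_j^*$. The squared moduli of the middle term, summed over all points, total at most $\operatorname{tr}(SS')/r$.

Write $\tilde a_i=\sum_{t:\,i_t=i}g_t\xi_t$, where $\xi_t=\alpha'_t(w_t,\beta_tv_{j_t}/\sqrt r)$ is predictable. Let $S_0=\sum_t\xi_t\xi_t^*$. Each row contributes to $S_0$ a matrix of rank at most $D$ and norm at most $5$.

The matrix $S-S_0$ is the final value of a martingale with increments
$$(|g_t|^2-1)\xi_t\xi_t^*+g_t\xi_t\tilde a^*+\bar g_t\tilde a\xi_t^*,$$
where $\tilde a$ is the partial sum for row $i_t$ before step $t$. The conditional mean of the squared Frobenius norm of an increment is at most $C\alpha_t'(1+\|\tilde a\|^2)$. Also $\|\tilde a\|\le3\|a_{i_t}\|$, and each row has at most $D$ nonzero increments. Therefore
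$$\|S_0\|_F\le5N\sqrt D,\qquad\mathbb E\|S-S_0\|_F^2\le CND^2.\tag{13}$$
The same bounds hold for $S'$ and the corresponding $S_0'$. Since $r\le\sqrt N$ and $s\to\infty$, Cauchy–Schwarz gives
$$\mathbb E|\operatorname{tr}(SS')-\operatorname{tr}(S_0S_0')|\le C(ND)^{3/2}=o(M^2/r).\tag{14}$$

With $\Gamma_{tt'}=\langle v_{j_t},u_{i_{t'}}\rangle/r$, we have
$$\operatorname{tr}(S_0S_0')=\sum_{t,t'}\alpha_t'\beta_{t'}'\,\big|\langle w_t,z_{t'}\rangle-\beta_t\alpha_{t'}\Gamma_{tt'}\big|^2.$$
Group the terms with $\alpha'_t=\beta'_{t'}=1$ into blocks according to $(i_t,j_{t'})$. Within a block, the matrix $(\langle w_t,z_{t'}\rangle)$ is obtained from $\Gamma$ by multiplying on each side by an inverse Gram–Schmidt factor, up to transposition and conjugation. These factors are within $2\delta$ of the identity. So the two matrices differ by at most $C\delta\|\Gamma\|_F$ in Frobenius norm, and
$$\operatorname{tr}(S_0S_0')\le\sum_{t,t'}\alpha_t'\beta_{t'}'(1-\beta_t\alpha_{t'}+C\delta)\,\frac{|T(i_{t'},j_t)|^2}r.\tag{15}$$

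We now average over the slices, using that $\alpha_t$ and $\beta_t$ are the same in all of them. If $\beta'_{t'}=1$, then $\|u_{i_{t'}}\|\le(1+\delta)\sqrt r$. Let
$$\Xi=\max_{i,j}\frac1K\sum_k|T_k(i,j)|^2\,\mathbf 1\{\|u_i^k\|\le(1+\delta)\sqrt r\}.$$
For fixed $(i,j)$, the summands are independent and stochastically dominated by exponential variables of mean $(1+\delta)^2$. Since $\log N=o(K)$, a Chernoff bound and a union bound give $\mathbb E(\Xi-1)_+\to0$. Moreover,
$$\sum_{t,t'}\alpha_t\beta_{t'}(1-\beta_t\alpha_{t'})=(M_1+M_3)(M_2+M_3)-M_3^2=\Phi.$$
Thus the slice average of (15) is at most $\Xi(\Phi+C\delta M^2)/r$. By (14), the middle term of (11) has $\bar{\mathbb E}$-mean square at most
$$\mathbb E\Phi/(N^2r^2)+o(\eta^2).\tag{16}$$
Repeating the calculation without $a_i^\circ$ and $b_j^\circ$ replaces $\Phi$ by at most $M^2$. Together with (12), this proves (10).

*3) The last term of (11).* Both $\chi'_j$ and $b_j^\circ$ are functions of $(\mathcal U,H)$. Put $e_i=\mathbb E[\chi_ia_i^\circ\mid\mathcal U,H]$. The conditional mean of the last term given $(\mathcal U,H)$ has modulus at most $|\langle e_i,b_j^\circ\rangle|/\sqrt r$.

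Each row has at most $D$ steps with $\alpha_t=1$. So the lower right block of $S_0'$ is at most $(D/r)\sum_iu_iu_i^*$ in the semidefinite order. Also $\mathbb E\|\sum_iu_iu_i^*-NI\|_F^2=Nr^2$. With (13), this gives
$$\sum_jb_j^\circ b_j^{\circ*}\preceq\frac{DN}rI+E,\qquad\mathbb E\|E\|_F^2\le CND^2.$$
Jensen's inequality gives $\sum_ie_ie_i^*\preceq\mathbb E[\sum_ia_i^\circ a_i^{\circ*}\mid\mathcal U,H]$. Hence $\mathbb E\|\sum_ie_ie_i^*\|_F^2\le CN^2D$ by (13). Consequently
$$\mathbb E\sum_{i,j}|\langle e_i,b_j^\circ\rangle|^2\le\frac{DN}r\,\mathbb E\sum_i\|e_i\|^2+C(ND)^{3/2}.\tag{17}$$

We claim that, for a uniformly random row $i$ and slice $k$,
$$\mathbb E\|e_i\|^2=o(s).\tag{18}$$
Assume this for the moment. Then the slice average of (17) is $o(M^2/r)$. By the tower property, the conditional mean given $H$ of the last term of (11) has $\bar{\mathbb E}$-mean square $o(\eta^2)$. Lemma 2 follows from this bound, (12), (16) and the triangle inequality in $L^2$.

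*4) Proof of (18).* The symbols $O_P$ and $o_P$ refer to probability over the model and the random pair $(i,k)$. Unless stated otherwise, sums run over the steps in row $i$ with $\alpha_t=1$. Put
$$c=\sum_t\beta_tT(i,j_t)\frac{v_{j_t}}{\sqrt r},\qquad\gamma=\sum_t\beta_t|T(i,j_t)|^2.$$
By Lemma 5, $\chi_i=1$ with probability $1-o(1)$. On that event the vector $(T(i,j_t))_t$ equals $R^*(g_t)_t$, where $\|R-I\|\le\delta$. Therefore
$$\gamma=O_P(s),\qquad\|c\|^2=\gamma+o_P(s),\qquad\|\chi_ia_i^\circ-c\|=o_P(\sqrt s).\tag{19}$$

The coefficients of $c$ are functions of $H$. By Lemma 4(a), we can write $c=c_0+\zeta$, where $c_0$ is a function of $(\mathcal U,H)$ and $\zeta$ is conditionally centered Gaussian with covariance
$$\Sigma=\frac1r\sum_t\beta_t|T(i,j_t)|^2Q_{j_t}^\perp.$$
Write $\pi_t=\operatorname{rank}(Q_{j_t})/r\le1$. Then
$$\|\Sigma\|\le\gamma/r,\qquad\operatorname{tr}\Sigma=\gamma-\sum_t\beta_t\pi_t|T(i,j_t)|^2.$$

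We show that the last sum is $o_P(s)$. Replacing $T(i,j_t)$ by $g_t$ changes it by $o_P(s)$. Over the whole survey, each column has at most $D$ steps with $\beta_t=1$, and the ranks of the $Q_j$ total at most $M$. So Cauchy–Schwarz gives
$$\mathbb E\sum_{t=1}^M\alpha_t\beta_t\pi_t|g_t|^2\le(2M)^{1/2}(DM/r)^{1/2}=o(Ns).$$
Dividing by $N$ gives the assertion for a random row.

Since $\operatorname{tr}\Sigma^2\le\gamma^2/r$, it follows that $\|\zeta\|^2=\gamma+o_P(s)$. Also $\|c_0\|\le\|c\|+\|\zeta\|=O_P(\sqrt s)$. The bound on $\|\Sigma\|$ then gives $\langle c_0,\zeta\rangle=o_P(s)$. Comparing with (19),
$$\|c_0\|^2=\|c\|^2-\|\zeta\|^2-2\operatorname{Re}\langle c_0,\zeta\rangle=o_P(s).$$
Hence $\|\chi_ia_i^\circ-\zeta\|=o_P(\sqrt s)$.

Finally, let $\Pi$ be the projection onto the ball of radius $B\sqrt s$, for an arbitrary constant $B$. By symmetry, $\mathbb E[\Pi\zeta\mid\mathcal U,H]=0$. The fourth-moment bound on $a_i^\circ$ and bounded convergence give
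$$\|e_i\|_{L^2}\le\|\chi_ia_i^\circ-\Pi(\chi_ia_i^\circ)\|_{L^2}+\|\Pi(\chi_ia_i^\circ)-\Pi\zeta\|_{L^2}\le C\sqrt s/B+o(\sqrt s).$$
This proves (18). The argument applies to every sequence of surveys, so the error terms are uniform. ∎

### D. Proof of Lemma 3

We first bound the divergence of a Gaussian mixture. Put
$$\Psi=(|m|^6+|m|^2\Delta^2+\Delta^4)\big(1+(1+\Delta)^{-1}\big).$$

**Lemma 7.** *Let $(m,\Delta)\in\mathbb C\times(-1,\infty)$ be random with $\mathbb E\Psi<\infty$, and let $g$ be an independent standard complex Gaussian. Let $\mathsf L$ be the law of $m+\sqrt{\sigma^2+\Delta}\,g$, and $\mathsf G$ the law of $\sigma g$. For every $\epsilon\in(0,1)$,*
$$\mathrm{KL}(\mathsf L\|\mathsf G)\le(1+\epsilon)\frac{|\mathbb Em|^2}{\sigma^2}+C_\epsilon\Big(\big|\mathbb E(|m|^2+\Delta)\big|^2+|\mathbb Em^2|^2+\mathbb E\Psi\Big).$$

*Proof.* A single component of the mixture has divergence
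$$(|m|^2+\Delta)/\sigma^2-\log(1+\Delta/\sigma^2).\tag{20}$$
Let $\mathcal B=\{|m|\le1,\ |\Delta|\le1/2\}$. Outside $\mathcal B$, both (20) and $1+|m|^4+\Delta^2$ are at most $C\Psi$. By convexity, the components outside $\mathcal B$ contribute at most $C\,\mathbb E\Psi$ to the divergence. Conditioning on $\mathcal B$ changes each of $\mathbb Em$, $\mathbb Em^2$ and $\mathbb E(|m|^2+\Delta)$ by at most $C(\mathbb E\Psi)^{1/2}$. After adjusting $\epsilon$, we may therefore assume that $\mathcal B$ holds almost surely.

On $\mathcal B$, the density of a component relative to $\mathsf G$ is a smooth function of $(m,\Delta)$ with values in $L^2(\mathsf G)$. Its Taylor expansion is
$$1+\frac{2\operatorname{Re}(\bar my)}{\sigma^2}+(|m|^2+\Delta)\frac{|y|^2-\sigma^2}{\sigma^4}+\frac{\operatorname{Re}(\bar m^2y^2)}{\sigma^4},$$
with a remainder of norm $O(|m|^3+|m||\Delta|+\Delta^2)$. Averaging gives $d\mathsf L/d\mathsf G=1+\ell+\ell'$, where $\ell=2\operatorname{Re}(\overline{\mathbb Em}\,y)/\sigma^2$. The squared norm of $\ell'$ in $L^2(\mathsf G)$ is at most a constant times the bracket in the statement.

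Let $\psi(z)=(1+z)\log(1+z)-z$. We have $\psi(z)\le z^2$ for $z\ge-1$, and $\psi(z)\sim z^2/2$ at zero. Considering separately small and large values of $\max\{|\ell|,|\ell'|\}$ gives
$$\psi(\ell+\ell')\le(1+\epsilon)\ell^2/2+C_\epsilon(\ell^6+\ell'^2).$$
Integrate this against $\mathsf G$. The left side gives the divergence, while $\int\ell^2/2\,d\mathsf G=|\mathbb Em|^2/\sigma^2$ and $\int\ell^6\,d\mathsf G\le C\,\mathbb E|m|^6$. ∎

To prove Lemma 3, apply Lemma 7 conditionally on $H$, using (7). The conditional mean of $m$ is $\mu_H$. Lemma 6 and Hölder's inequality give $\bar{\mathbb E}\Psi=o(\eta^2)$.

By Jensen's inequality, it suffices to bound the other two error terms with $\mathcal G_{ij}$ in place of $H$. Let $d,d'\le D$ be the ranks of $P_i,Q_j$. Lemma 4(b) gives $\mathbb E[m^2\mid\mathcal G_{ij}]=\mu^2$ and
$$\mathbb E[|m|^2+\Delta\mid\mathcal G_{ij}]=|\mu|^2+\frac{\|\hat u_i\|^2-d+\|\hat v_j\|^2-d'}r+\frac{\operatorname{tr}(P_iQ_j)-\|Q_j\hat u_i\|^2-\|P_i\hat v_j\|^2}r.$$
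Each of the three terms has $\bar{\mathbb E}$-mean square $o(\eta^2)$:

- By (10) and Lemma 6, $\bar{\mathbb E}|\mu|^4\le(\bar{\mathbb E}|\mu|^2\,\bar{\mathbb E}|\mu|^6)^{1/2}=O(\eta^{5/2})$.
- At the stopping time in the proof of Lemma 6, $\|\hat u_i\|^2-d$ is a sum of at most $D$ martingale differences $|g_t|^2-1$. The same holds for the column. So the second term has mean square $O(D/r^2)=O(\eta^2/s)$.
- The third term has modulus at most $\|P_iQ_j\|^2(D+\|\hat u_i\|^2+\|\hat v_j\|^2)/r$. If the concatenation of the lists of row $i$ and column $j$ is regular, then $\|P_iQ_j\|\le C\delta$. Lemmas 5 and 6 bound the mean square by $C\eta^2(\delta^4+\eta^{5/4})$.

Since $\epsilon$ is arbitrary and $\bar{\mathbb E}|\mu_H|^2=O(\eta^2)$, the first claim of Lemma 3 follows. In a real slice, the divergence of a component is half of (20). Convexity and Lemma 6 give the second claim. ∎

### E. Proof of Theorem 2

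We use the following result of Forster and Warmuth [18]. From $n$ independent examples of any distribution on $\mathbb R^d\times[-1,1]$, one can compute a predictor whose expected squared error on a new example exceeds that of the best linear predictor by at most $Cd/n$. Here $C$ is an absolute constant.

Let $q=\lceil C_1r\sqrt{\log N/K}\rceil$ and $n=\lceil C_2r^2\rceil$, with large constants $C_1,C_2$. The hypothesis on $K$ ensures that $q\le r$. Survey the first $q$ rows, the first $q$ columns, and the points $(t,t)$ with $q<t\le q+n$. This costs at most $2qN+n$. The candidates are the points with $i,j>q+n$, which form a fraction $1-o(1)$ of the grid.

*A weak predictor exists.* Fix a slice, and write the singular value decomposition of its kernel as $F(X,Z)=\sum_{l\le r}\lambda_l\phi_l(X)\overline{\psi_l(Z)}$. For real numbers $c_l$, put
$$p(i,j)=\sum_{i',j'\le q}T(i,j')\,T(i',j)\sum_lc_l\,\overline{\phi_l(X_{i'})}\,\psi_l(Z_{j'}).$$
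At a candidate, orthonormality gives $\mathbb E[\bar Tp]=q^2\sum_lc_l\lambda_l^3$. Now expand $|p|^2$ according to whether two summands share two, one or no indices. Using $|F|\le1$, we obtain
$$\mathbb E|p|^2\le\sum_lc_l^2(q^2+2q^3\lambda_l^2+q^4\lambda_l^4).$$
With $c_l=\lambda_l^3/(1+q\lambda_l^2)^2$, it follows that
$$\mathbb E|T|^2-\mathbb E|T-p|^2\ge\sum_l\lambda_l^2\Big(\frac{q\lambda_l^2}{1+q\lambda_l^2}\Big)^2\ge\frac{\omega^3q^2}{18r^2}.$$
For the last inequality, note that the indices with $\lambda_l^2\ge\omega/(2r)$ carry energy at least $\omega/2$. For each of them, the ratio in parentheses is at least $q\omega/(3r)$.

*The predictor can be learned.* Condition on the latent variables of the first $q$ rows and columns. Then $p$ is a fixed linear function of the $q^2$ observed features $T(i,j')T(i',j)$. The surveyed diagonal supplies $n$ independent training examples. Each candidate is an independent test example with the same law.

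Apply [18] to the real and imaginary parts, and project the prediction onto the unit disc. The projection cannot increase the error. If $C_2$ is large, the result $\hat T_k$ satisfies
$$\gamma_k:=\mathbb E|T_k|^2-\mathbb E|T_k-\hat T_k|^2\ge\frac{\omega^3q^2}{36r^2}.$$
The quantity $\tau_k=\mathbb E|\hat T_k|^2$ is the same at all candidates.

*Matching.* Return the candidate whose predicted fingerprint is nearest to $(y_k)_{k\le K}$. For the true candidate $(i,j)$ and a false candidate $(a,b)$, set
$$Y_k=|y_k-\hat T_k(a,b)|^2-|y_k-\hat T_k(i,j)|^2.$$
At least one of $X_i^k,Z_j^k$ does not enter $\hat T_k(a,b)$. The centering of $F_k$ therefore gives $\mathbb E[\bar y_k\hat T_k(a,b)]=0$, and so $\mathbb EY_k=\gamma_k+\tau_k$.

Let $\varepsilon_k$ be the query noise. Then
$$|Y_k|\le(3+2|\varepsilon_k|)\big(|\hat T_k(a,b)|+|\hat T_k(i,j)|\big).$$
Hence $\mathbb E|Y_k|^l\le l!\,C^l\tau_k$ for every integer $l\ge2$. The $Y_k$ are independent, so Bernstein's inequality gives
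$$\mathbb P\Big(\sum_kY_k\le0\Big)\le\exp\Big(-c\sum_k(\gamma_k+\tau_k)\Big)\le N^{-3}$$
when $C_1$ is large. A union bound over the false candidates completes the proof. ∎
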